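# Linear Convergence of Policy Gradient Methods for Finite MDPs at a Discount-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient methods with exact gradients in discounted MDPs with $n$ states and $k$ actions. Bhandari and Russo proved linear convergence in this setting by comparison with policy iteration. Later work sharpened the rate to $\gamma^t$, which costs on the order of $1/(1-\gamma)$ iterations per digit of accuracy. We show that a vanishing barrier on the occupancy measure removes the discount factor from the rate. A Frank-Wolfe method that changes one state at a time finds an $\epsilon$-optimal policy in $O\big(n^2\log\frac{n}{(1-\gamma)\epsilon}\big)$ iterations, and softmax gradient descent does so in $O\big(n^3k^2\log\frac{n}{(1-\gamma)\epsilon}\big)$. Policy iteration satisfies no bound of this kind. We also prove that unregularized Frank-Wolfe with exact line search has a rate independent of the initial distribution, which answers a question of Bhandari and Russo.

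## 1 Introduction

Policy gradient methods minimize a non-convex loss, yet in finite MDPs they find optimal policies. Early guarantees were sublinear (Agarwal et al., 2021). Bhandari and Russo (2021) observed that a long gradient step imitates policy iteration, and deduced linear rates for Frank-Wolfe, projected gradient descent, mirror descent and natural policy gradient.

Their result has been refined many times. Linear rates are known under regularization (Cen et al., 2022; Lan, 2023), vanishing regularization (Li et al., 2024), adaptive steps (Khodadadian et al., 2021) and growing steps (Xiao, 2022). Johnson et al. (2023) obtained the rate $\gamma^t$ for unregularized policy mirror descent, with a matching lower bound for that family during its first $O(n)$ iterations. Ju and Lan (2024) gave a variant that is strongly polynomial when $\gamma$ is fixed. The global worst-case iteration bounds in these papers all grow at least linearly in the horizon $1/(1-\gamma)$.

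We reduce that dependence to a logarithm by comparing policy gradient with a barrier method. To our knowledge, these are the first policy gradient methods whose iteration count on every finite MDP is polynomial in $n$, $k$ and $\log\frac1{(1-\gamma)\epsilon}$. The table lists, up to constants, the factor that multiplies the logarithm in each iteration bound. Here $\rho_{\min}$ is the smallest initial state probability.

| Method | Reference | Factor |
|---|---|---|
| Exact line search | Bhandari and Russo | $1/(\rho_{\min}(1-\gamma))$ |
| Large steps | Bhandari and Russo; Johnson et al.; Ju and Lan | $1/(1-\gamma)$ |
| Single-state Frank-Wolfe with a barrier | Theorem 1(a) | $n^2$ |
| The same, combined with greedy updates | Corollary 1 | $\min\{n^2,1/(1-\gamma)\}$ |
| Softmax gradient descent with a barrier | Theorem 1(b) | $n^3k^2$ |
| Frank-Wolfe with exact line search, no barrier | Theorem 1(c) | $\min\{n,\log(e/\rho_{\min})\}/(1-\gamma)^2$ |

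**Scope and purpose of this work.** We keep the setting of Bhandari and Russo: finite MDPs, all stochastic policies, and exact gradients. Error is always measured in the original MDP, and nothing is assumed about mixing or action gaps. The discount-free rates use a barrier, and they beat $\gamma^t$ when the horizon is long compared with $n^2$ or $n^3k^2$. Interior point solvers already depend only logarithmically on the horizon (Ye, 2005; Lee and Sidford, 2014), and we do not improve their running times. Our contribution is that first-order updates of the policy are enough.

**On related and recent work.** Agarwal et al. (2021) put a logarithmic barrier on the policy and obtain bounds polynomial in the horizon. Lee et al. (2025) run gradient descent on a barrier in value space, with instance-dependent constants. Arda and Eryilmaz (2026) analyze policy mirror descent without discounting, for ergodic MDPs.

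Several of our tools are borrowed.

- Optimizing a convex function of the occupancy measure through a policy-dependent cost appears in Hazan et al. (2019) and Zhang et al. (2020).
- Frank-Wolfe steps on a log-determinant come from optimal design (Khachiyan, 1996), and have been used in bandits (Foster et al., 2020) and Markov chains (Mutný et al., 2023).
- Our ratio rule is modeled on combinatorial interior point methods for flows (Wallacher and Zimmermann, 1992; Chen et al., 2022).
- Lemma 4 adapts the comparison of a chain with its reversibilization (Gaudillière and Landim, 2014).
- Lemma 5 rests on a classical determinant expansion. Compare O'Cinneide (1993) and Attia and Oliu-Barton (2019).

## 2 Problem Formulation

The MDP has $n$ states, $k$ actions, costs $g(s,i)$ scaled to lie in $[0,1]$, transition probabilities $P(s'|s,i)$, and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns a distribution $\pi(s)$ over actions to each state, and $P_\pi$ is its transition matrix. We write $e_i$ for the point mass on action $i$ and $\mathbf 1_s\in\mathbb R^n$ for the indicator of state $s$. The symbol $\le$ is entrywise, and $\preceq$ is the positive semidefinite order.

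**Cost-to-go functions and Bellman operators.** Let $J_\pi$ be the discounted cost-to-go of $\pi$, let $\pi^*$ be optimal, and put $J^*=J_{\pi^*}$. The Bellman operators $T_\pi$ and $T$ are monotone $\gamma$-contractions in $\|\cdot\|_\infty$, with fixed points $J_\pi$ and $J^*$. A policy $\pi$ is greedy for $J$ if $T_\pi J=TJ$.

Put $a_{s,i}=\mathbf 1_s-\gamma P(\cdot|s,i)\in\mathbb R^n$. For any cost vector $c$, let $J^c_\pi$ be the corresponding cost-to-go and $A^c_\pi(s,i)=c(s,i)-a_{s,i}^\top J_\pi^c$ the advantage. The Bellman equation reads
$$\sum_i\pi(s,i)A^c_\pi(s,i)=0\quad\text{for every }s.\tag{1}$$

**Loss function and initial distribution.** Fix a distribution $\rho$, written as a row vector, with $\rho_{\min}=\min_s\rho(s)>0$. The loss is $\ell(\pi)=(1-\gamma)\rho J_\pi$. The gap $\Delta(\pi)=\ell(\pi)-\ell(\pi^*)$ satisfies
$$(1-\gamma)\rho_{\min}\|J_\pi-J^*\|_\infty\le\Delta(\pi)\le1.\tag{2}$$
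The iteration counts in the abstract take $\rho$ uniform.

**State distributions.** Let $\eta_\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}$, so that $\eta_\pi\ge(1-\gamma)\rho$. The occupancy measure $x_\pi(s,i)=\eta_\pi(s)\pi(s,i)$ is a probability vector, and $\ell(\pi)=\langle g,x_\pi\rangle$. The map $\pi\mapsto x_\pi$ is a bijection onto
$$\mathcal X=\Big\{x\ge0:\ \sum_{s,i}x(s,i)a_{s,i}=(1-\gamma)\rho^\top\Big\},$$
and its inverse normalizes each $x(s,\cdot)$ (Puterman, 1994, Section 6.9). These constraints and (1) give the performance difference identity of Kakade and Langford (2002):
$$\langle c,x_{\pi'}-x_\pi\rangle=\langle A^c_\pi,x_{\pi'}\rangle.\tag{3}$$

## 3 The limits of policy iteration

Iterating the monotone operator $T_{\pi'}$ shows that
$$T_{\pi'}J\le J\quad\Longrightarrow\quad J_{\pi'}\le T_{\pi'}J.\tag{4}$$
Let $\pi^+$ be greedy for $J_\pi$, and put $\pi_\alpha=(1-\alpha)\pi+\alpha\pi^+$. Then $T_{\pi_\alpha}J_\pi=(1-\alpha)J_\pi+\alpha TJ_\pi\le J_\pi$, so (4) gives
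$$\|J_{\pi_\alpha}-J^*\|_\infty\le\big(1-\alpha(1-\gamma)\big)\|J_\pi-J^*\|_\infty.\tag{5}$$
This is Theorem 1(b) of Bhandari and Russo. The case $\alpha=1$ is policy iteration.

Policy iteration can take exponentially many steps (Fearnley, 2010; Hollanders et al., 2012). Zhong and Ye (2026) give discounted MDPs with at most two actions per state and encoding length $O(n^2)$ on which it takes $\exp(\Omega(n))$ steps. On such instances $1-\gamma\ge2^{-\mathrm{poly}(n)}$. By Cramer's rule, every suboptimal deterministic policy also has error at least $2^{-\mathrm{poly}(n)}$.

Hence policy iteration has no iteration bound polynomial in $n$, $k$ and $\log\frac1{(1-\gamma)\epsilon}$. To obtain such a bound, a method must do something other than imitate it.

## 4 A connection between policy gradient and barrier methods

Given positive semidefinite $\nu\times\nu$ matrices $M_{s,i}$ and a weight $\lambda>0$, define
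$$M_\pi=\sum_{s,i}x_\pi(s,i)M_{s,i},\qquad B(\pi)=-\log\det M_\pi,\qquad\ell_\lambda=\ell+\lambda B,$$
with $B(\pi)=\infty$ if $M_\pi$ is singular. When $B(\pi)$ is finite, define the *bonus*
$$w_\pi(s,i)=\operatorname{tr}(M_\pi^{-1}M_{s,i}).$$
We write $A_\pi^\lambda$ for the advantage of $\pi$ under the cost $g-\lambda w_\pi$. We use two barriers.

**The count barrier ($\nu=nk$).** Let $M_{s,i}$ be diagonal with a single one in position $(s,i)$. Then
$$B(\pi)=-\sum_{s,i}\log x_\pi(s,i),\qquad w_\pi(s,i)=1/x_\pi(s,i).$$

**The Laplacian barrier ($\nu=n$).** Let
$$M_{s,i}=\gamma\sum_{s'}P(s'|s,i)(\mathbf 1_s-\mathbf 1_{s'})(\mathbf 1_s-\mathbf 1_{s'})^\top+(1-\gamma)\big(\mathbf 1_s\mathbf 1_s^\top+\operatorname{diag}\rho\big).$$
These matrices are positive definite, so $B$ is finite everywhere and $w_\pi>0$. Expanding, and using $\eta_\pi=(1-\gamma)\rho+\gamma\eta_\pi P_\pi$, gives
$$M_\pi=L_\pi+L_\pi^\top,\qquad L_\pi:=\operatorname{diag}(\eta_\pi)(I-\gamma P_\pi)=\sum_{s,i}x_\pi(s,i)\mathbf 1_sa_{s,i}^\top.\tag{6}$$
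Here the bonus is an effective resistance. It favors actions that join states between which the current policy rarely travels.

**Lemma 1 (Performance difference with a barrier).** *Suppose $B(\pi)$ and $B(\pi')$ are finite, and let $Y=M_\pi^{-1/2}M_{\pi'}M_\pi^{-1/2}$. Then $\langle w_\pi,x_{\pi'}\rangle=\operatorname{tr}Y$, and*
$$\ell_\lambda(\pi')-\ell_\lambda(\pi)=\langle A_\pi^\lambda,x_{\pi'}\rangle+\lambda\big(\operatorname{tr}Y-\nu-\log\det Y\big).\tag{7}$$

*Proof.* The first claim is linearity of the trace. In particular $\langle w_\pi,x_\pi\rangle=\nu$. The left side of (7) is $\langle g,x_{\pi'}-x_\pi\rangle-\lambda\log\det Y$. Write $g=(g-\lambda w_\pi)+\lambda w_\pi$ and apply (3) to the first part. ∎

The last term of (7) is of second order in $\pi'-\pi$. By (1), the first term equals $\sum_{s,i}\eta_{\pi'}(s)A^\lambda_\pi(s,i)(\pi'-\pi)(s,i)$. The derivative of $\ell_\lambda$ in a feasible direction $d$ is therefore
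$$\sum_{s,i}\eta_\pi(s)A_\pi^\lambda(s,i)\,d(s,i).\tag{8}$$
This is an ordinary policy gradient for the cost $g-\lambda w_\pi$.

Call a policy with finite barrier *$\lambda$-centered* if $A^\lambda_\pi(s,i)\ge-\frac\lambda2w_\pi(s,i)$ for all $(s,i)$. Define the scaled excess loss
$$E_\lambda(\pi)=\big(\ell_\lambda(\pi)-\inf\ell_\lambda\big)/\lambda.$$

**Lemma 2.** *Suppose $B(\pi)$ is finite.*

*(i) If $\pi$ is $\lambda$-centered, then $E_\lambda(\pi)\le\nu\log2$.*

*(ii) In all cases, $\Delta(\pi)\le2\lambda\big(E_\lambda(\pi)+\nu\log2\big)$.*

*Proof.* (i) For any $\pi'$ with finite barrier, $\langle A^\lambda_\pi,x_{\pi'}\rangle\ge-\frac\lambda2\operatorname{tr}Y$. So (7) is at least $\lambda\sum_j(y_j/2-1-\log y_j)$, where the $y_j$ are the eigenvalues of $Y$. Each summand is at least $-\log2$.

(ii) Let $\bar\pi$ have occupancy measure $(x_\pi+x_{\pi^*})/2$. Then $\ell(\bar\pi)=\ell(\pi)-\Delta(\pi)/2$ and $M_{\bar\pi}\succeq M_\pi/2$. Hence $\inf\ell_\lambda\le\ell_\lambda(\pi)-\Delta(\pi)/2+\lambda\nu\log2$. ∎

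The usual passage from a small gradient to a small gap loses a ratio of occupancy measures, which can be as large as the horizon. In part (i), the term $\operatorname{tr}Y$ supplied by the barrier absorbs that ratio.

## 5 Policy gradient methods for finite MDPs

At iteration $t$, each of the two barrier methods takes one step on $\ell_{\lambda_t}$, where
$$\lambda_t=\frac\Lambda\nu(1+\delta)^{-t},\qquad\Lambda=\frac2{n(1-\gamma)\rho_{\min}}\ge2.\tag{9}$$

**Single-state Frank-Wolfe.** Use the Laplacian barrier and any initial policy. Given $\pi$ and $\lambda$, leave $\pi$ unchanged if it is $\lambda$-centered. Otherwise choose $(s,i)$ minimizing $A^\lambda_\pi(s,i)/w_\pi(s,i)$, and change only state $s$:
$$\pi'(s)=(1-\alpha)\pi(s)+\alpha e_i,\qquad\alpha=\frac1{1+20n\,\eta_\pi(s)\,w_\pi(s,i)}.\tag{10}$$

**Softmax gradient descent.** Use the count barrier and the policies $\pi_\theta(s,i)\propto e^{\theta(s,i)}$. Start from $\theta^0=0$, write $\pi^t=\pi_{\theta^t}$, and set
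$$\theta^{t+1}=\theta^t-\frac1{16n^2k\lambda_t}\nabla_\theta\,\ell_{\lambda_t}(\pi_\theta)\Big|_{\theta=\theta^t}.\tag{11}$$
By (8) and (1), the gradient has entries $x_{\pi^t}(s,i)A^{\lambda_t}_{\pi^t}(s,i)$.

**Exact line search.** The step-size in (10) may be replaced by one that minimizes $\ell_\lambda(\pi')$ over $\alpha\in[0,1]$. We also analyze the *unregularized Frank-Wolfe* method of Bhandari and Russo. It moves to the policy $\pi_\alpha$ of Section 3, where $\alpha$ is any minimizer of $\ell(\pi_\alpha)$ on $[0,1]$.

**Remark 1 (Cost of an iteration).** Updates (10) and (11) take $O(n^3+n^2k)$ arithmetic operations, the same order as an exact policy gradient computed by Gaussian elimination. Update (11) needs only the occupancy measure and one advantage function. Update (10) also uses the transition probabilities to form its bonus.

## 6 Main result: geometric convergence at a discount-free rate

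In parts (a) and (b) below, the rate depends only on the size of the MDP. The discount factor and the initial distribution enter through the prefactor, so they affect the iteration count only logarithmically. Part (c) strengthens the line search guarantee of Bhandari and Russo for Frank-Wolfe without changing the algorithm.

**Theorem 1 (Geometric convergence).** *Let $C=8/\big(n(1-\gamma)^2\rho_{\min}^2\big)$. The following bounds hold for every $t\ge0$.*

**(a) Single-state Frank-Wolfe.** *With $\delta=1/(500n^2)$, and with either the step-size (10) or exact line search,*
$$\|J_{\pi^t}-J^*\|_\infty\le C\Big(1+\frac1{500n^2}\Big)^{-t}.$$

**(b) Softmax gradient descent.** *With $\delta=1/(640n^3k^2)$,*
$$\|J_{\pi^t}-J^*\|_\infty\le C\Big(1+\frac1{640n^3k^2}\Big)^{-t}.$$

**(c) Unregularized Frank-Wolfe with exact line search.** *With $K=\min\{n,\log(e/\rho_{\min})\}$, from any initial policy,*
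$$\|J_{\pi^t}-J^*\|_\infty\le\Big(1-\frac{(1-\gamma)^2}K\Big)^t\|J_{\pi^0}-J^*\|_\infty.$$

The rate $\gamma^t$ can be kept as well, at a constant factor in the work per iteration.

**Corollary 1.** *Let $\pi^t$ be the iterates in part (a). Set $\hat\pi^0=\pi^0$, and let $\hat\pi^{t+1}$ be greedy for the entrywise minimum $W_t=\min\{J_{\hat\pi^t},J_{\pi^{t+1}}\}$. Then $J_{\hat\pi^t}$ is nonincreasing in $t$, and*
$$\|J_{\hat\pi^t}-J^*\|_\infty\le\min\Big\{\gamma^t\|J_{\pi^0}-J^*\|_\infty,\ C\Big(1+\frac1{500n^2}\Big)^{-t}\Big\}.$$

*Proof.* Monotonicity gives $TW_t\le\min\{TJ_{\hat\pi^t},TJ_{\pi^{t+1}}\}\le W_t$. By (4), $J_{\hat\pi^{t+1}}\le TW_t$. Thus $J_{\hat\pi^{t+1}}\le TJ_{\hat\pi^t}\le J_{\hat\pi^t}$ and $J_{\hat\pi^{t+1}}\le J_{\pi^{t+1}}$. Now apply the contraction property and part (a). ∎

**Discussion of results.**

1. *Separation from policy iteration.* For rational data, Cramer's rule shows that every nonzero optimal advantage is at least $2^{-p}$, with $p$ polynomial in the encoding length. Once $\|J_{\pi^t}-J^*\|_\infty<2^{-p}$, every policy greedy for $J_{\pi^t}$ is optimal. With uniform $\rho$, both barrier methods therefore identify an optimal policy in polynomially many iterations, including on the instances of Zhong and Ye. This counts iterations in exact arithmetic. We do not analyze rounding.

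2. *Softmax gradients.* The theorem of Bhandari and Russo excludes gradient descent in $\theta$. Li et al. (2023) showed that, with a small constant step-size and no barrier, this method can take time exponential in the horizon. Part (b) shows that an inverse-visitation bonus and a fixed geometric schedule make the dependence logarithmic, without preconditioning.

3. *Dependence on $\rho_{\min}$ under line search.* Bhandari and Russo proved the rate $1-\rho_{\min}(1-\gamma)$. On the evidence of a Frank-Wolfe example, they suggested that the factor $\rho_{\min}$ could be necessary. Part (c) shows that for Frank-Wolfe it is not, since the rate $1-(1-\gamma)^2/n$ holds for every $\rho$. Our rate is the better one when $K\rho_{\min}<1-\gamma$, and theirs remains available otherwise. We make no such claim for their other three methods.

### 6.1 Proof of Theorem 1

Parts (a) and (b) reduce to a one-step estimate. Say that an update $\pi\mapsto\pi'$ has *progress $\kappa$* if the following hold whenever $B(\pi)<\infty$ and $\Delta(\pi)\le4\nu\lambda$:

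- $\ell_\lambda(\pi')\le\ell_\lambda(\pi)$;
- $\ell_\lambda(\pi')\le\ell_\lambda(\pi)-\kappa\lambda$ if $\pi$ is not $\lambda$-centered.

**Lemma 3 (Following the schedule).** *Take either barrier, with the initial policy specified in Section 5. If the update has progress $\kappa\in(0,1/4]$ and $\delta=\kappa/(5\nu)$, then $\|J_{\pi^t}-J^*\|_\infty\le C(1+\delta)^{-t}$ for all $t$.*

*Proof.* Put $r_t=\nu\lambda_t=\Lambda(1+\delta)^{-t}$ and $b_t=\nu(1+\max\{0,\log r_t\})$. For every policy $\pi$,
$$E_{\lambda_t}(\pi)\le b_t\quad\Longrightarrow\quad\Delta(\pi)\le4r_t.\tag{12}$$
If $r_t\ge1$, this follows from $\Delta\le1$. Otherwise $b_t=\nu$, and it follows from Lemma 2(ii). By (2) and (12), it suffices to prove $E_{\lambda_t}(\pi^t)\le b_t$. We use induction.

For both barriers $\operatorname{tr}M_\pi\le2$, so $\det M_\pi\le(2/\nu)^\nu$ for every $\pi$. In both cases we also have $M_{\pi^0}\succeq\frac n\nu(1-\gamma)\rho_{\min}I$. Hence $B(\pi^0)-\inf B\le\nu\log\Lambda$, and
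$$E_{\lambda_0}(\pi^0)\le\frac{\Delta(\pi^0)}{\lambda_0}+\nu\log\Lambda\le\frac\nu\Lambda+\nu\log\Lambda\le b_0.$$

Suppose $E_{\lambda_t}(\pi^t)\le b_t$. By (12), the progress property applies to $\pi^t$. If $\pi^t$ is not centered, its excess falls by at least $\kappa$. If it is centered, Lemma 2(i) bounds its excess by $\nu\log2\le\nu-\kappa$, and the step does not increase it. In both cases
$$E_{\lambda_t}(\pi^{t+1})\le b_t-\kappa.$$
Applying (12) again gives $\Delta(\pi^{t+1})\le4\nu\lambda_t$.

Now $E_\lambda=F_\lambda-\inf F_\lambda$, where $F_\lambda=\Delta/\lambda+B$. Since $F_{\lambda_{t+1}}=F_{\lambda_t}+\delta\Delta/\lambda_t\ge F_{\lambda_t}$, and since $b_t\le b_{t+1}+\nu\delta$,
$$E_{\lambda_{t+1}}(\pi^{t+1})\le b_t-\kappa+4\nu\delta\le b_{t+1}-\kappa+5\nu\delta=b_{t+1}.\qquad∎$$

#### Part (a): Single-state Frank-Wolfe

We show that update (10) has progress $1/(100n)$. Line search does at least as well, so Lemma 3 with $\nu=n$ then gives the result.

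Centered policies are left unchanged. So suppose $\pi$ is not centered, let $(s,i)$ be the selected pair, and write $w=w_\pi(s,i)$ and $M=M_\pi$. Then $A^\lambda_\pi(s,i)<-\lambda w/2$.

**Step 1: The bonus controls the effect of an action.** The next lemma, proved in Appendix A, bounds the relative change in the state distribution caused by using $(s,i)$ more often.

**Lemma 4 (Sensitivity).** *For the Laplacian barrier, the solution $h$ of $L_\pi^\top h=a_{s,i}$ satisfies $\|h\|_\infty\le2w_\pi(s,i)$.*

**Step 2: The new occupancy measure.** Put $\xi=1/(20nw+h(s))$. Lemma 4 gives
$$\beta:=n\xi w\in\Big[\frac1{22},\frac1{18}\Big],\qquad\xi\|h\|_\infty\le2\xi w\le\frac19.\tag{13}$$
Define the nonnegative vector
$$x'(u,j)=\big(1-\xi h(u)\big)x_\pi(u,j)+\xi\,\mathbb 1\{(u,j)=(s,i)\}.$$
By (6), $\sum_{u,j}(x'-x_\pi)(u,j)\,a_{u,j}=\xi(a_{s,i}-L_\pi^\top h)=0$. Hence $x'\in\mathcal X$.

For $u\ne s$, the vector $x'(u,\cdot)$ is a positive multiple of $\pi(u)$. Since $1-\xi h(s)=20nw\xi$,
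$$x'(s,\cdot)=\xi\big(20nw\,\eta_\pi(s)\,\pi(s)+e_i\big).$$
Normalizing gives exactly (10), so $x'=x_{\pi'}$. By (1),
$$\langle A^\lambda_\pi,x_{\pi'}\rangle=\xi A^\lambda_\pi(s,i)\le-\frac{\lambda\beta}{2n}.\tag{14}$$

**Step 3: The second-order term.** In Lemma 1 we have $Y-I=\xi(U-H)$, where
$$U=M^{-1/2}M_{s,i}M^{-1/2},\qquad H=M^{-1/2}\Big(\sum_{u,j}h(u)x_\pi(u,j)M_{u,j}\Big)M^{-1/2}.$$
The matrix $U$ is positive semidefinite with trace $w$. Each $M_{u,j}$ is positive semidefinite, so Lemma 4 gives $-2wI\preceq H\preceq2wI$. Using (13), we get $Y\succeq\frac89I$ and
$$\|Y-I\|_F\le\xi w(1+2\sqrt n)\le3\beta/\sqrt n.$$
For $z\ge-1/9$ we have $z-\log(1+z)=\int_0^z\frac{r}{1+r}\,dr\le\frac9{16}z^2$. Summing over the eigenvalues of $Y-I$ yields
$$\operatorname{tr}Y-n-\log\det Y\le\frac{81\beta^2}{16n}.$$
Together with (7) and (14), this gives
$$\ell_\lambda(\pi)-\ell_\lambda(\pi')\ge\frac\lambda n\Big(\frac\beta2-\frac{81\beta^2}{16}\Big)\ge\frac\lambda{100n}.$$
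For the last inequality, the bracket is concave in $\beta$ and exceeds $0.012$ at both endpoints of the interval in (13). ∎

#### Part (b): Softmax gradient descent

We may assume that $\Delta$ is not identically zero. The next lemma, proved in Appendix A, gives smoothness constants that do not involve $\gamma$.

**Lemma 5 (Logarithmic smoothness).** *Let $f(\theta)$ be either $\Delta(\pi_\theta)$ or a coordinate of $x_{\pi_\theta}$. Then $f>0$. For all $\theta$ and $v$, the increment $z=\log f(\theta+v)-\log f(\theta)$ satisfies*
$$|z|\le\sqrt{2n}\,\|v\|_2,\qquad\big|z-\langle\nabla\log f(\theta),v\rangle\big|\le\frac n4\|v\|_2^2.$$

Regard $\Delta$ and $B$ as functions of $\theta$. Let $F=\Delta/\lambda+B$, which differs from $\ell_\lambda/\lambda$ by a constant. With $\nu=nk$, update (11) adds $v=-\nabla F(\theta)/(16n\nu)$ to $\theta$. Suppose $\Delta(\theta)\le4\nu\lambda$.

The first bound in Lemma 5 gives $\|\nabla\log f\|_2\le\sqrt{2n}$. Therefore
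$$\|\nabla F\|_2\le(\Delta/\lambda+\nu)\sqrt{2n}\le5\nu\sqrt{2n},\qquad\sqrt{2n}\,\|v\|_2\le\tfrac58.$$
Since $e^z\le1+z+\frac34z^2$ for $|z|\le1$, Lemma 5 gives
$$\Delta(\theta+v)\le\Delta(\theta)+\langle\nabla\Delta(\theta),v\rangle+\tfrac74n\,\Delta(\theta)\|v\|_2^2.$$
Summing its second bound over the $\nu$ coordinates of $x_{\pi_\theta}$ gives
$$B(\theta+v)\le B(\theta)+\langle\nabla B(\theta),v\rangle+\tfrac14n\nu\|v\|_2^2.$$
Combining these and using $\Delta/\lambda\le4\nu$,
$$F(\theta+v)\le F(\theta)+\langle\nabla F,v\rangle+8n\nu\|v\|_2^2=F(\theta)-\frac{\|\nabla F\|_2^2}{32n\nu}.$$

In particular $F$ does not increase. If $\pi=\pi_\theta$ is not centered, then $x_\pi(s,i)A^\lambda_\pi(s,i)<-\lambda/2$ for some pair, so $\|\nabla F\|_2>1/2$. The update thus has progress $\kappa=1/(128n\nu)$. Since $\kappa/(5\nu)=1/(640n^3k^2)$, Lemma 3 finishes the proof. ∎

#### Part (c): Unregularized Frank-Wolfe with exact line search

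We show that, from a suboptimal policy, line search never selects a step below $\alpha_0=(1-\gamma)/K$. The result then follows from (5). We need one more lemma from Appendix A.

**Lemma 6.** *For any $n\times n$ stochastic matrix $P$, the matrix $R=(I-\gamma P)^{-1}$ satisfies $\rho R^2\le\frac K{1-\gamma}\,\rho R$.*

Let $\pi$ be suboptimal, so that $b=J_\pi-TJ_\pi$ is nonnegative and nonzero. Write $P_\alpha=P_{\pi_\alpha}$ and $R_\alpha=(I-\gamma P_\alpha)^{-1}$. Then
$$J_\pi-J_{\pi_\alpha}=R_\alpha(J_\pi-T_{\pi_\alpha}J_\pi)=\alpha R_\alpha b.$$
Line search therefore maximizes $G(\alpha)=\alpha\,\rho R_\alpha b$.

For $\alpha<1$ we have $P_1-P_0=(P_1-P_\alpha)/(1-\alpha)\ge-P_\alpha/(1-\alpha)$. Since $R_\alpha\ge0$ and $\gamma P_\alpha R_\alpha=R_\alpha-I$,
$$\frac{dR_\alpha}{d\alpha}=\gamma R_\alpha(P_1-P_0)R_\alpha\ge-\frac{R_\alpha^2-R_\alpha}{1-\alpha}.$$
Lemma 6 now gives
$$G'(\alpha)\ge\Big(1-\frac{\alpha(1/\alpha_0-1)}{1-\alpha}\Big)\rho R_\alpha b=\frac{1-\alpha/\alpha_0}{1-\alpha}\,\rho R_\alpha b.$$
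As $\rho R_\alpha b\ge\rho b>0$, the function $G$ is strictly increasing on $[0,\alpha_0]$. Every maximizer is thus at least $\alpha_0$. ∎

## 7 Conclusion and Future Work

With a barrier on the occupancy measure, policy gradient methods converge linearly at a rate determined by the size of the MDP alone. On some instances they then need exponentially fewer iterations than policy iteration.

Three questions remain open. A method that changes one state per step can need $n$ steps, and we do not know whether $n^2$ can be lowered toward $n$. We do not know whether a natural step-size rule achieves a discount-free polynomial rate without a barrier. Finally, our analysis uses exact gradients, and sampled gradients would need a separate treatment.

## Appendix A: Proof of supporting lemmas

**Proof of Lemma 4.** Write $L=L_\pi$, $M=M_\pi$ and $\eta=\eta_\pi$. The matrix $L$ is invertible by (6). For $y\in\mathbb R^n$, the identity $\eta=(1-\gamma)\rho+\gamma\eta P_\pi$ gives
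$$(L^\top y)(u)=(1-\gamma)\rho(u)y(u)+\gamma\sum_{u'}\eta(u')P_\pi(u',u)\big(y(u)-y(u')\big).$$
So $L^\top y$ is positive wherever $y$ attains a positive maximum, and negative wherever $y$ attains a negative minimum. We apply this to $L^\top y=v$ for two kinds of $v$.

- Let $v=\mathbf 1_s$. Then $y$ has no negative minimum, and its maximum is positive and attained at $s$. Hence $\|y\|_\infty=y(s)=v^\top y$.
- Let $v=\mathbf 1_s-\mathbf 1_{s'}$ with $s'\ne s$. The row sums of $L$ are $(1-\gamma)\eta(u)$, so summing the entries of $L^\top y=v$ gives $\sum_u\eta(u)y(u)=0$. Since $y\neq0$, it takes both signs. Its maximum is therefore at $s$ and its minimum at $s'$. Hence $\|y\|_\infty\le y(s)-y(s')=v^\top y$.

In both cases $v^\top y=y^\top Ly=\frac12y^\top My>0$. By Cauchy-Schwarz,
$$(v^\top y)^2\le(v^\top M^{-1}v)(y^\top My)=2(v^\top M^{-1}v)(v^\top y).$$
Thus $\|L^{-\top}v\|_\infty\le2v^\top M^{-1}v$. Finally, decompose
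$$a_{s,i}=(1-\gamma)\mathbf 1_s+\gamma\sum_{s'}P(s'|s,i)(\mathbf 1_s-\mathbf 1_{s'}).$$
The triangle inequality gives
$$\|h\|_\infty\le2\operatorname{tr}\Big(M^{-1}\big(M_{s,i}-(1-\gamma)\operatorname{diag}\rho\big)\Big)\le2w_\pi(s,i).\qquad∎$$

**Proof of Lemma 5.** Let $D(\pi)=\det(I-\gamma P_\pi)$. This is positive, because $\det(I-rP_\pi)$ equals one at $r=0$ and never vanishes for $r\in[0,1)$.

Row $u$ of $I-\gamma P_\pi$ is $\sum_j\pi(u,j)a_{u,j}^\top$. Let $D_s(\pi)$ be the determinant obtained by replacing row $s$ with $(1-\gamma)\rho$. By Cramer's rule,
$$D(\pi)\,x_\pi(s,i)=\pi(s,i)\,D_s(\pi).$$
Both $D(\pi)$ and $\pi(s,i)D_s(\pi)$ are linear in each of the $n$ vectors $\pi(u)$. Each therefore equals the average of its values at deterministic policies $\sigma$, with weights $\prod_u\pi(u,\sigma(u))$. It follows that
$$x_{\pi_\theta}=\sum_\sigma q_\theta(\sigma)\,x_\sigma,\qquad q_\theta(\sigma)\propto D(\sigma)\exp\Big(\sum_u\theta(u,\sigma(u))\Big),$$
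where $q_\theta$ is a probability distribution with full support.

Since $\Delta$ is affine in the occupancy measure, each $f$ in the lemma has the form $f(\theta)=\sum_\sigma q_\theta(\sigma)f_\sigma$, with $f_\sigma\ge0$ not all zero. In particular $f>0$. Put $q=q_\theta$, $\tilde q(\sigma)=q(\sigma)f_\sigma/f(\theta)$ and $V(\sigma)=\sum_uv(u,\sigma(u))$. Then
$$z=\log\mathbb E_{\tilde q}\,e^V-\log\mathbb E_q\,e^V,\qquad\langle\nabla\log f(\theta),v\rangle=\mathbb E_{\tilde q}V-\mathbb E_qV.$$

The values of $V$ lie in an interval of length at most $\sum_u\sqrt2\,\|v(u,\cdot)\|_2\le\sqrt{2n}\,\|v\|_2$. Both logarithms lie in that interval, which proves the first bound. Under either distribution, Jensen's inequality and Hoeffding's lemma give
$$0\le\log\mathbb E\,e^V-\mathbb EV\le\frac{2n\|v\|_2^2}8.$$
Subtracting the two instances proves the second bound. ∎

**Proof of Lemma 6.** Let $\tau_u\ge0$ be the hitting time of $u$ for the chain $P$, with $\gamma^\infty=0$. Fix a state $s$. The strong Markov property gives
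$$(\rho R)(u)=\mathbb E_\rho[\gamma^{\tau_u}]\,R(u,u)\le\frac{\mathbb E_\rho[\gamma^{\tau_u}]}{1-\gamma},\qquad\mathbb E_\rho[\gamma^{\tau_u}]\,R(u,s)\le(\rho R)(s).$$
Hence $(\rho R)(u)R(u,s)\le(\rho R)(s)/(1-\gamma)$. Summing over $u$ proves the bound with $n$ in place of $K$.

For the logarithmic bound, write $\rho R^2=\sum_{t\ge0}\gamma^t\rho P^tR$. Each summand is a tail of the series for $\rho R$, so it is at most $\rho R$. Also $R(u,s)=\mathbb E_u[\gamma^{\tau_s}]R(s,s)\le R(s,s)$, so
$$(\rho P^tR)(s)\le R(s,s)\le(\rho R)(s)/\rho_{\min}.$$
Therefore $\rho R^2\le S\,\rho R$, where $S=\sum_{t\ge0}\min\{1,\gamma^t/\rho_{\min}\}$.

Let $t_0=\log(1/\rho_{\min})/\log(1/\gamma)$ and $\phi=\lceil t_0\rceil-t_0\in[0,1)$. Using $\gamma^\phi\le1-\phi(1-\gamma)$ and $\log(1/\gamma)\ge1-\gamma$,
$$S=t_0+\phi+\frac{\gamma^\phi}{1-\gamma}\le t_0+\frac1{1-\gamma}\le\frac{\log(e/\rho_{\min})}{1-\gamma}.\qquad∎$$
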